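\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\title{Random Kernels of Bounded Size Suffice for\\ Stein Variational Inference on Dense Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

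\begin{document}
\maketitle

\begin{abstract}
Graphical Stein variational gradient descent (SVGD) gives each node a kernel on its Markov blanket, which brings no benefit when the graph is dense. \citet{wang2018} found experimentally that kernels on a few randomly chosen nodes still help on a complete graph. We prove that such kernels suffice for marginal inference. Consider a model with smooth node potentials and an arbitrary coupling matrix of bounded operator norm, satisfying a log-Sobolev inequality. For every $\varepsilon>0$ there is a kernel size, independent of the dimension $d$, at which zero Stein discrepancy forces the low-dimensional marginals to have average squared Wasserstein error at most $\varepsilon$. A damped version of the algorithm reaches this accuracy with a number of particles and iterations polynomial in $d$. The couplings need not be sparse, summable or random, and the model need not be log-concave. Some structure is necessary: for general strongly log-concave targets, even kernels on a constant fraction of the nodes can get every marginal wrong.
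\end{abstract}

\section{Introduction}

Many graphical models used in practice are dense. Examples are posteriors in high dimensional regression, latent Gaussian models and spin glasses, in which each of $d$ variables may be coupled to all the others with strength of order $d^{-1/2}$. The standard variational methods need further assumptions in this regime. Naive mean field is accurate when the squared couplings sum to $o(d)$ \citep{lacker2022}, whereas here the sum has order $d$. Belief propagation and its dense limit, the TAP approximation, add a correction that is valid for particular ensembles of random couplings \citep{fan2021,celentano2023} and can be wrong for other matrices.

Stein variational gradient descent (SVGD) \citep{liu2016} assumes no parametric form, but with a global kernel it underestimates variances in high dimensions \citep{ba2022}. \citet{wang2018} and \citet{zhuo2018} address this for sparse models by restricting the kernel of each node to its Markov blanket. On a complete graph this gives back the global kernel. \citet{wang2018} therefore asked what happens if small kernels are used on a dense graph anyway. They let each node draw four random neighbors per iteration and saw a clear improvement over standard SVGD. Their theory does not cover this variant, which ignores almost all of the Markov blanket.

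Later theory does not settle the question. Finite-particle rates for SVGD are known in kernelized Stein discrepancy, with polynomial dependence on $d$ \citep{shi2023,banerjee2025,liu2026}, but the Wasserstein rates obtained from them have exponents that deteriorate with $d$. Gaussian targets can be treated exactly with linear kernels \citep{liu2018}. \citet{cui2024} bound marginal errors under a locality condition, in terms of differences of scores, which a particle approximation does not have. Truncated systems of stationarity equations are known to approximate the marginals of spin systems with local interactions \citep{cho2023,fawzi2025}. These arguments exploit neighborhoods in the graph, and in a dense model the first neighborhood already contains every node.

In this paper we show that neither sparsity nor randomness is needed. For smooth pairwise models with bilinear couplings of bounded operator norm and a log-Sobolev inequality, we prove two results: \emph{i}) Stein identities on subsets of a \emph{bounded} number of nodes determine the marginals to any prescribed average accuracy, uniformly in $d$ (Theorem~\ref{thm:main}); \emph{ii}) SVGD with random kernels of this size attains that accuracy, and a damped version does so in polynomial time (Theorem~\ref{thm:alg}). To our knowledge, this is the first guarantee on the marginals of dense non-Gaussian models for an SVGD algorithm whose cost is polynomial in $d$. Theorem~\ref{thm:counter} shows that strong log-concavity alone would not be enough for the first result.

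The proof is by compactness and gives no explicit kernel size. The degree of the polynomial depends on the accuracy, and we do not claim a speed advantage over MCMC.

\section{Background}

We recall the Stein operator and the kernels of \citet{wang2018}. For a set or tuple $S$ of nodes, $x_S$ is the corresponding subvector of $x\in\R^d$ and $q_S$ is its law under $q$. We write $|\cdot|$ for the Euclidean norm and $W_1,W_2$ for Wasserstein distances.

\paragraph{Stein Operator}
Let $p\propto e^{-V}$ have score $s=-\nabla V$. The Stein operator of node $i$ is
\[
\T_i f=\partial_i f+s_i f ,
\]
and Stein's identity states that $\E_p[\T_if]=0$. SVGD moves a set of particles so as to make these identities hold for their empirical measure, for all $f$ in a reproducing kernel Hilbert space (RKHS).

\paragraph{Random Local Kernels}
Fix $m<d$ and a translation invariant kernel $\kappa(u-u')$ on $\R^{m+1}$ with RKHS $\cH$. Let $S_i$ consist of $i$ and $m$ other nodes drawn uniformly without replacement. Given the current distribution $q$, graphical SVGD with random kernels moves coordinate $i$ along $\phi_{i,S_i}(x_{S_i})$. This velocity and the associated Stein discrepancy are
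\[
\phi_{i,S}(\cdot)=\E_{x\sim q}[\T_i\kappa(x_S-\cdot)],
\qquad
\DD_m(q\,\|\,p)^2=\sum_{i=1}^d\E_{S_i}\|\phi_{i,S_i}\|_\cH^2 .
\]
We also use a discrepancy that does not refer to a kernel:
\[
\Delta_m(q\,\|\,p)=\sup_{i,f}\big|\E_q[\T_if]\big| .
\]
Here $f$ ranges over smooth functions of at most $m$ coordinates whose partial derivatives of orders $0$, $1$ and $2$ are bounded by $(1+|x|)^m$. We set $\Delta_m=\infty$ if $\E_q|x|^{m+1}=\infty$.

\section{SVGD for Dense Graphical Models}

We consider pairwise models on the complete graph,
\begin{equation}\label{eq:model}
p(x)\propto e^{-V(x)},\qquad V(x)=\sum_{i=1}^dU_i(x_i)-\tfrac12x^\top Jx ,
\end{equation}
with smooth $U_i$ and symmetric $J$. Fix constants $\alpha>0$ and $L_1,L_2,\ldots$ Let $\cP$ be the class of these models, in all dimensions, that satisfy
\begin{equation}\label{eq:smooth}
\|J\|_\op\le L_1,\qquad |\nabla V(0)|\le L_1\sqrt d,\qquad \sup_{i,u}|U_i^{(j)}(u)|\le L_j\quad(j\ge2),
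\end{equation}
and the log-Sobolev inequality
\begin{equation}\label{eq:lsi}
\KL(q\,\|\,p)\le\frac1{2\alpha}\E_q\big|\nabla\log(q/p)\big|^2\qquad\text{for all }q.
\end{equation}

A Gaussian example shows what this class allows. Let $U_i(u)=u^2/2$ and $J=\beta H$ with $0<\beta<1$. Take $H$ to be a normalized symmetric conference matrix: it has zero diagonal, other entries $\pm(d-1)^{-1/2}$, and $H^2=I$. Every marginal has variance $1/(1-\beta^2)=1+\beta^2+\beta^4+\cdots$. Naive mean field returns $1$. For small $\beta$ and $d\to\infty$, Gaussian belief propagation returns the solution $1+\beta^2+2\beta^4+\cdots$ of $v=1/(1-\beta^2v)$. The absolute row sums of $J$ equal $\beta\sqrt{d-1}$, so Dobrushin's condition fails as well.

We measure accuracy on marginals. Fix $k\ge1$ and $\Lambda\ge k$. A \emph{query distribution} $\lambda$ is a probability distribution on $k$-tuples of distinct nodes under which each node appears with probability at most $\Lambda/d$. Examples are a uniform node, a uniform pair, and a uniform edge of any regular graph. Define
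\[
\err(q,p)=\sup_\lambda\sum_S\lambda(S)\,W_2^2(q_S,p_S),
\]
and define $\err_1$ in the same way with $W_1$ in place of $W_2^2$. For $k=1$, the quantity $\err$ bounds the mean squared error of both the means and the standard deviations.

\subsection{Stein Discrepancy with Random Kernels}

Kernels of bounded size cannot identify the joint distribution. If $p$ is a product measure, any $(m+1)$-wise independent $q$ with the same marginals has zero discrepancy. Our main result is that they approximately identify the marginals.

\begin{thm}\label{thm:main}
For every $\varepsilon>0$ there is an integer $m\ge2$, depending only on $\varepsilon,k,\Lambda,\alpha$ and $(L_j)$, with the following property. For every dimension $d$, every $p\in\cP$ on $\R^d$ and every probability measure $q$,
\[
\Delta_m(q\,\|\,p)\le(2d)^{-m}\qquad\text{implies}\qquad\err(q,p)\le\varepsilon .
\]
The same conclusion holds if $d>m$, $q$ has finite second moment, and $\DD_m(q\,\|\,p)=0$ for a Gaussian RBF kernel of any bandwidth.
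\end{thm}

The first statement assumes no density, Markov property or concentration for $q$, so it applies to sets of particles. Its tolerance is only polynomially small in $d$, which is what makes an efficient algorithm possible.

The proof starts a Gibbs sampler from $q$ and shows that the marginals barely move during any fixed number of sweeps. The sampler approaches $p$ at a dimension-free rate, so the marginals of $q$ must have been nearly correct. To use the Stein identities, we have to express the sweeps by sums of functions of few coordinates, which we do by polynomial approximation. A related simulation is used by \citet{ivkov2024} for approximate message passing with random matrices.

The difficulty here is that both $J$ and $q$ are arbitrary. A sum $\sum_jJ_{ij}f(x_j)$ may have size $\sqrt d$ on a rare event, and a polynomial applied to it then has huge moments. We avoid this by applying $J$ only to vectors that lie \emph{exactly} in the range of the Stein operator. This range is preserved by $J$, integration by parts bounds the moments of its elements under $q$, and it turns out to contain the displacement of the sampler.

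\subsection{Graphical SVGD with Finitely Many Particles}

Algorithm~\ref{alg} is the random-kernel method of \citet{wang2018}, with a fixed kernel and an optional damping weight $w$. It is undamped when $\delta=0$. For $\delta=1/(2d)$, the weight has constant order where $p$ concentrates and suppresses particles far outside that region. Weighted kernels of this form appear in \citet{han2018}.

\begin{algorithm}[t]
\caption{Graphical SVGD with random kernels}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} kernel $\kappa$ on $\R^{m+1}$, step size $\eta$, horizon $T$, weight $w(x)=(p(x)/p(0))^\delta$.
\STATE Draw $x^1,\dots,x^n$ independently and uniformly from $[-1,1]^d$.
\FOR{a number of iterations drawn uniformly from $\{0,\dots,T-1\}$}
\STATE Draw new subsets $S_1,\dots,S_d$. For all nodes $i$ and particles $\ell$ simultaneously, set
\[
x_i^\ell\leftarrow x_i^\ell+\eta\,w(x^\ell)\,\phi_{i,S_i}(x^\ell_{S_i}),\qquad
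\phi_{i,S}(u)=\frac1n\sum_{\ell'=1}^nw(x^{\ell'})\big[s_i(x^{\ell'})\kappa(x_S^{\ell'}-u)+\partial_i\kappa(x_S^{\ell'}-u)\big].
\]
\ENDFOR
\STATE {\bf Output:} the probability measure $\hat q$ giving $x^\ell$ mass proportional to $w(x^\ell)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
Let $\varepsilon$ and $m$ be as in Theorem~\ref{thm:main}, and let $p\in\cP$ have dimension $d>m$.
\begin{enumerate}
\item[(a)] Let $\kappa$ be the Mat\'ern kernel with spectral density $(1+|\theta|^2)^{-m-3}$, and let $\delta=1/(2d)$, $\eta=n^{-2/3}$ and $T=n$. There is a constant $C_0$, depending only on the parameters listed in Theorem~\ref{thm:main}, such that
\[
\Pr\big[\err(\hat q,p)\le\varepsilon\big]\ge1-\varepsilon\qquad\text{for all }n\ge(2d)^{C_0}.
\]
\item[(b)] Let $\kappa$ be a Gaussian RBF kernel, and let $\delta=0$, $\eta=1/n$ and $T=nt_0$. Then
\[
\limsup_{t_0\to\infty}\ \limsup_{n\to\infty}\ \E[\err_1(\hat q,p)]\le\sqrt\varepsilon .
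\]
\end{enumerate}
\end{thm}

An iteration costs $O(n^2d)$ kernel evaluations and $O(nd^2)$ further operations. For each fixed accuracy, part (a) therefore gives a polynomial time algorithm on all of $\cP$. Part (b) shows that the asymptotic error of the undamped method vanishes as the kernel size grows, uniformly in the dimension.

\subsection{The Role of the Pairwise Structure}

Since the graph is complete, one might expect Theorem~\ref{thm:main} to hold for every well-conditioned log-concave target. This is false even for very large kernels.

\begin{thm}\label{thm:counter}
There is $c>0$ such that for all large $d$ there exist a density $p\propto e^{-V}$, with $V$ smooth, $\nabla V(0)=0$ and $\frac12I\preceq\nabla^2V\preceq\frac32I$, and a probability measure $q$ satisfying
\[
\Delta_m(q\,\|\,p)=0\quad\text{for all }m\le cd,\qquad W_2(q_i,p_i)\ge c\quad\text{for every node }i.
\]
\end{thm}

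\section{Examples}

\paragraph{Bayesian Linear Regression}
Let $y=Ax+\xi$ with standard Gaussian noise, $\|A\|_\op=O(1)$ and $|y|=O(\sqrt d)$. This is the usual scaling when the number of observations is proportional to $d$. Give the coefficients an i.i.d.\ strongly log-concave prior whose potential has bounded derivatives of each order $j\ge2$. The posterior has the form \eqref{eq:model} with $J=-A^\top A$, and strong log-concavity gives \eqref{eq:lsi}. The theorems apply to every such design $A$.

\paragraph{Latent Gaussian Models}
Let $x$ have a centered Gaussian prior whose covariance has eigenvalues bounded above and away from zero, and attach a logistic likelihood to each coordinate. The posterior lies in $\cP$, whether or not the precision matrix is sparse.

\paragraph{Soft Spin Glasses}
Let every $U_i$ be the same double well, strongly convex outside a compact set and satisfying \eqref{eq:smooth}. The argument of \citet{bb2019} gives \eqref{eq:lsi} when $\|J\|_\op$ is below a constant depending on the well. This includes Sherrington--Kirkpatrick couplings at high temperature.

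\section{Conclusion}

Kernels on a bounded number of random nodes recover the marginals of dense pairwise models, with polynomially many particles. The relevant measure of interaction is the operator norm of the couplings, and the size of the Markov blanket plays no role. It remains open how the kernel size grows with $1/\varepsilon$, what size is needed to control the worst node, and whether the polynomial bound holds without damping.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}

Constants $C$ may change from line to line. Unless stated otherwise, they do not depend on $d$ or on the member of $\cP$. Scalar functions and products act on vectors entrywise, using $U_i$ in entry $i$. We write $\Diag(a)$ for the diagonal matrix with diagonal $a$, and $\diag(G)$ for the diagonal of $G$.

Adding $cI$ to $J$ and $cu^2/2$ to each $U_i$ leaves $V$ unchanged. We may therefore assume that
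\[
I\preceq J\preceq LI,\qquad 1\le U_i''\le L .
\]

\subsection{A Gibbs Sampler}

Let $\mu_i^y(du)\propto e^{yu-U_i(u)}du$, and let $\psi_i(y,\cdot)$ be the increasing map that sends $N(0,1)$ to $\mu_i^y$. With independent standard Gaussian vectors $g^t,\omega^t$, define a Markov kernel $\K$ by
\begin{equation}\label{eq:gibbs}
y^t=Jx^t+J^{1/2}g^t,\qquad x^{t+1}=\psi(y^t,\omega^t).
\end{equation}
If $x^t\sim p$, then the law of $x^t$ given $y^t$ is $\bigotimes_i\mu_i^{y_i^t}$. Thus $\K$ is the Gibbs sampler for the Gaussian decomposition used by \citet{bb2019}. In the coordinates $J^{1/2}x$, it is the proximal sampler of \citet{lee2021} with step size $1$.

We first collect one-dimensional facts, dropping the index $i$. Put $\sigma(u,y)=y-U'(u)$, and let $\bar u(y)$ be the mean of $\mu^y$. Call a smooth function of $(u,y,\omega)$ \emph{tame} if it and each of its partial derivatives is bounded by a polynomial in $|\sigma|$ and $|\omega|$, uniformly over nodes and models.

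\begin{lem}\label{lem:oned}
\begin{enumerate}
\item[(a)] If $f(u,y)$ is tame, then so is $\bar f(y)=\int f\,d\mu^y$, and there is a tame $c_f(u,y)$ with $(\partial_u+\sigma)c_f=f-\bar f$.
\item[(b)] There is a bounded tame $\tau(u,y)$ with $(\partial_u+\sigma)\tau=\bar u-u$.
\item[(c)] We have $\psi_y=\tau(\psi,y)$ and $|\psi-u|\le C(1+|\sigma|+|\omega|)$. The functions $\psi_y$, $\psi_\omega$ and $\rho=1/\psi_\omega$ are bounded and tame, $\psi-u$ is tame, and
\begin{equation}\label{eq:rho}
(\partial_\omega-\omega)\rho=y-U'(\psi),\qquad(\partial_\omega-\omega)(\rho\psi_y)=\bar u-\psi .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Let $u_y=(U')^{-1}(y)$ and $v=u-u_y$. Each derivative of $y\mapsto u_y$ of positive order is bounded, and $|v|\le|\sigma|\le L|v|$. Tameness therefore means polynomial bounds in $(v,\omega)$ in the variables $(v,y,\omega)$. In these variables $\mu^y\propto e^{-W}$, where
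\[
W(v)=\int_0^v(v-t)\,U''(u_y+t)\,dt
\]
is tame and $v^2/2\le W\le Lv^2/2$. Differentiating under the integral shows that all derivatives of $\bar f$ are bounded. Set
\[
c_f(v)=\int_0^\infty(f-\bar f)(v-t)\,e^{W(v)-W(v-t)}dt=-\int_0^\infty(f-\bar f)(v+t)\,e^{W(v)-W(v+t)}dt .
\]
This solves the equation in (a). Use the first formula for $v\le0$ and the second for $v\ge0$. The exponential is then at most $e^{-|v|t-t^2/2}$, and differentiation produces only polynomially bounded factors. Hence $c_f$ is tame. For (b), take $f=v$ and $\tau=-c_f$. Then $|\tau|\le\int_0^\infty(|v|+t+C)e^{-|v|t-t^2/2}dt\le C$.

For (c), the contraction theorem of \citet{caffarelli2000}, applied to $\psi(y,\cdot)$ and to its inverse, gives $L^{-1/2}\le\psi_\omega\le1$. The median of $\mu^y$ is within $C$ of $u_y$, so $|\psi-u_y|\le C(1+|\omega|)$. The probability $\mu^y((-\infty,\psi])$ equals the Gaussian distribution function at $\omega$. Differentiating this relation in $y$ gives $\psi_y=\tau(\psi,y)$. Differentiating it twice in $\omega$ gives
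\[
\psi_{\omega\omega}=-\omega\psi_\omega-\sigma(\psi,y)\psi_\omega^2 .
\]
These formulas and (b) imply \eqref{eq:rho}. They also show that the algebra generated by $\omega$, $\psi_\omega$, $\rho$ and the functions $f(\psi,y)$ with $f$ tame is closed under differentiation. Its elements are polynomially bounded in $\omega$, which proves the tameness claims.
\end{proof}

The next lemma is the main use of the log-Sobolev inequality.

\begin{lem}\label{lem:mix}
For every $q$ and $t\ge1$, we have $W_2(q\K^t,p)\le Ce^{-t/C}W_2(q,p)$. Moreover $\E_p|x|^2\le Cd$, and for all $x$,
\begin{equation}\label{eq:growth}
|x|\le C\big(|\nabla V(x)|+\sqrt d\big),\qquad |x|^2/C-Cd\le V(x)-V(0)\le C(|x|^2+d).
\end{equation}
\end{lem}

\begin{proof}
The KL divergence between $N(Jx,J)$ and $N(Jx',J)$ is at most $L|x-x'|^2/2$. Convexity and data processing give $\KL(q\K\,\|\,p)\le LW_2^2(q,p)/2$. By \citet[Theorem~3]{chen2022}, a step of the proximal sampler with step size $1$ contracts the KL divergence by a factor $(1+\alpha')^{-2}$ if the target has log-Sobolev constant $\alpha'$. Here we may take $\alpha'=\alpha/L$. The first claim now follows from $W_2^2(\cdot,p)\le(2/\alpha)\KL(\cdot\,\|\,p)$ \citep{otto2000}.

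Fix $t$ with $Ce^{-t/C}\le1/2$. The triangle inequality gives $W_2(\delta_x,p)\le2W_2(\delta_x,\delta_x\K^t)$. For the chain started at $x$, we have $\sigma(x,y^0)=-\nabla V(x)+J^{1/2}g^0$. Lemma~\ref{lem:oned}(c) yields $\E|x^1-x|^2\le C(|\nabla V(x)|^2+d)$. Since $\nabla V$ is $L$-Lipschitz, iteration gives
\[
W_2(\delta_x,p)\le C\big(|\nabla V(x)|+\sqrt d\big).
\]
Using this at $0$ and at $x$ proves $\E_p|x|^2\le Cd$ and the first bound in \eqref{eq:growth}.

Smoothness gives $\int e^{-V}\ge e^{-V(x)}(2\pi/L)^{d/2}$, so $V$ is bounded below. It also gives $V-\inf V\ge|\nabla V|^2/(2L)$. Hence $V-\inf V\ge|x|^2/C-Cd$, and a minimizer has norm at most $C\sqrt d$. The remaining bounds follow from Taylor's formula.
\end{proof}

\subsection{A Calculus of Low-Order Functions}

To prove the first statement of the theorem, it suffices to take any sequence $(d_\nu,p_\nu,q_\nu)$ with $p_\nu\in\cP$ and
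\[
\Delta_\nu(q_\nu\,\|\,p_\nu)\le(2d_\nu)^{-\nu},
\]
and to show that $\err(q_\nu,p_\nu)\to0$. From now on every function is a sequence indexed by $\nu$, defined for large $\nu$. We suppress the index, and all limits are as $\nu\to\infty$.

Let $z=(x,\xi)$, where $x\sim q$ and $\xi$ consists of a fixed number of standard Gaussian blocks in $\R^d$, independent of each other and of $x$. Extend the score by $s_l=-z_l$ on the Gaussian coordinates, so that $\T_l=\partial_l+s_l$ is defined for every coordinate $l$ of $z$.

\paragraph{Low Order}
A function has \emph{low order} if it is a sum of smooth terms $F_S(x_S,\xi)$ over sets $S$ of size $o(\sqrt\nu)$, and for each fixed $j$ the partial derivatives of the $F_S$ of order at most $j$ are bounded by $(2d(1+|z|))^{o(\sqrt\nu)}$. The bounds must be uniform in $S$, and over the entries of a vector or matrix. The scores have low order. The property is preserved by derivatives, finite products and sums of $O(d^{C})$ terms. For $F$ of low order,
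\begin{equation}\label{eq:ibp}
|\E[\T_lF]|\le(2d)^{-\nu+o(\nu)} .
\end{equation}
Indeed, the expectation vanishes for a Gaussian coordinate. For a coordinate of $x$, each $\E_\xi F_S$ is at most $(2d)^{o(\nu)}$ times a test function allowed in $\Delta_\nu$, and there are $(2d)^{o(\nu)}$ sets $S$. We may thus integrate low-order functions by parts, and polynomially many such errors add up to $o(1)$.

\paragraph{Norms}
For a random matrix $G$ with $d$ rows and a random vector $a\in\R^d$, put
\[
\|G\|_r=\limsup_{\nu\to\infty}\Big(\frac1d\,\E\tr(GG^\top)^{r/2}\Big)^{1/r},\qquad\|a\|_r=\|\Diag(a)\|_r\qquad(1\le r<\infty).
\]
These seminorms satisfy H\"older's inequality, and $\|\diag G\|_r\le\|G\|_r$ for square $G$. We call an object \emph{finite} if all its norms are finite, \emph{bounded} if they are bounded uniformly in $r$, and \emph{sub-Gaussian} if they are $O(\sqrt r)$. We write $G\approx G'$ if all norms of $G-G'$ vanish. This relation is preserved by products with finite matrices and, for vectors, by entrywise products with finite vectors. For finite objects, $\|G-G'\|_2=0$ implies $G\approx G'$ by interpolation.

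The vector $Ja$ need \emph{not} be finite when $a$ is. The next lemma identifies sums for which this problem does not arise. Recall that a bridge is an edge whose removal disconnects a graph.

\begin{lem}\label{lem:graph}
Take a connected multigraph with $h$ vertices and no bridge. Attach a $d\times d$ matrix $M_e$ to each edge $e=(e_-,e_+)$ and a vector $w_v\in\R^d$ to each vertex $v$. With $|w|_r=(d^{-1}\sum_i|w(i)|^r)^{1/r}$,
\[
\frac1d\bigg|\sum_{\iota}\prod_eM_e(\iota_{e_-},\iota_{e_+})\prod_vw_v(\iota_v)\bigg|\le2^h\prod_e\|M_e\|_\op\prod_v|w_v|_{2h},
\]
where $\iota$ ranges over all labelings of the vertices by $\{1,\dots,d\}$.
\end{lem}

\begin{proof}
Normalize $\|M_e\|_\op=1$, and suppose first that all entries of the $w_v$ lie in $[-1,1]$. By \citet[Theorem~6]{mingo2012}, who credit this case to Bai and Silverstein, the sum for a connected bridgeless graph is at most $d$ times the product of the operator norms of its edges. Vertex weights are covered by treating them as loops.

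Fix a vertex $v$, and let $a_i$ be the sum with $\iota_v=i$ and the factor $w_v$ omitted. Gluing $2r$ copies of the graph at $v$ gives $\sum_ia_i^{2r}\le d$ for every $r$, so $|a_i|\le1$. The left side in the lemma is therefore at most $\min_v|w_v|_1\le\prod_v|w_v|_1^{1/h}$.

In general, write $w_v=\int_0^\infty\operatorname{sign}(w_v)\mathbf 1\{|w_v|>t\}\,dt$ entrywise and use multilinearity. By Markov's inequality, vertex $v$ contributes at most $\int_0^\infty\min(1,|w_v|_{2h}^2/t^2)\,dt=2|w_v|_{2h}$.
\end{proof}

\paragraph{Diagrams}
Let $\cW$ be a set of vector functions of $z$. A \emph{diagram} over $\cW$ is a finite connected multigraph, independent of $\nu$, with two terminals such that every bridge separates the terminals. The terminals may coincide. Each edge carries a deterministic matrix with operator norm bounded in $\nu$. Each vertex carries a finite, possibly empty, product of members of $\cW$. The \emph{value} of the diagram is the matrix whose $(i,j)$ entry is the sum over $\iota$ in Lemma~\ref{lem:graph}, restricted to labelings that give the terminals the labels $i$ and $j$. Let $\cM(\cW)$ be the linear span of these values.

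Call $\cW$ \emph{regular} if every $w\in\cW$ is finite and of low order, and every $d\times d$ block of its Jacobian $\nabla w$ lies in $\cM(\cW)$. A union of regular sets is regular. Let $\cA$ be the union of all regular sets, and put $\cM=\cM(\cA)$. Adding Gaussian blocks to $z$ only enlarges these classes.

A \emph{field} is a matrix $D$ with $d$ rows and one column for each coordinate of $z$, whose $d\times d$ blocks lie in $\cM$. Its rows are vector fields. For a vector function $Z$, define
\[
(\T D)_i=\sum_l\T_lD_{il},\qquad\nabla_DZ=(\nabla Z)D^\top .
\]
For deterministic $M$, any matrix function $G$ and any vector function $a$,
\begin{equation}\label{eq:rules}
\T(MD)=M\,\T D,\qquad\T(\Diag(a)D)=a\,\T D+\diag(\nabla_Da),\qquad\nabla_{GD}Z=(\nabla_DZ)G^\top .
\end{equation}

\begin{lem}\label{lem:calc}
\begin{enumerate}
\item[(a)] $\cM$ is closed under products and transposes, and its members are finite and of low order. If $G\in\cM$, then $\diag G\in\cA$. In particular, $\cA$ is an algebra.
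\item[(b)] For every field $D$ we have $\T D\in\cA$, and for integers $r\ge1$,
\begin{equation}\label{eq:moment}
\|\T D\|_{2r}^2\le(2r-1)\,\|D\|_{2r}\,\|\nabla\T D\|_{2r}.
\end{equation}
\item[(c)] If $a\in\cA$ and $a\approx0$, then $\nabla a\approx0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) A product glues two diagrams at a terminal, and a transpose exchanges the terminals. Low order is clear. Identifying the terminals of a diagram gives a bridgeless diagram with value $\Diag(\diag G)$. Lemma~\ref{lem:graph} and H\"older's inequality therefore bound $d^{-1}\E\tr(GG^\top)^r$, so $G$ is finite.

Differentiating $\diag G$ replaces one vertex factor $w$ at a time by $\nabla w$. This attaches a diagram to a vertex of the bridgeless graph, and the free terminal of the attached diagram becomes the second terminal. The result is again a diagram. Hence $\cA\cup\{\diag G\}$ is regular.

(b) We first prove \eqref{eq:moment} whenever $Z=\T D$ has a finite Jacobian, by a standard integration by parts \citep[compare][]{chatterjee2007}. Applying \eqref{eq:ibp} to $D_{il}Z_i^{2r-1}$ and summing over $i$ and $l$ gives
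\[
\frac1d\sum_i\E Z_i^{2r}=-\frac{2r-1}d\sum_i\E\big[Z_i^{2r-2}(\nabla_DZ)_{ii}\big]+o(1).
\]
The left side is finite for each large $\nu$ because $Z$ has low order. H\"older's inequality gives \eqref{eq:moment}, and shows in particular that $Z$ is finite.

The set $\{U^{(j)}(x):j\ge2\}$ is regular, so $J-\Diag(U''(x))\in\cM$. Each block of the score is $\T$ of a constant field, and the blocks of its Jacobian lie in $\cM$. It is therefore finite and belongs to $\cA$.

Next, suppose that $B$ is the value of a bridgeless diagram and $H$ is a field with $\T H\in\cA$. We claim that $\T(BH)\in\cA$. Indeed,
\[
\T(BH)_i=\sum_jB_{ij}(\T H)_j+\sum_{j,l}H_{jl}\,\partial_lB_{ij}.
\]
The first sum is obtained by placing the weight $\T H$ at the second terminal of $B$ and summing over its label. The second sum has a term for each vertex factor $w$ of $B$. In that term $w$ is removed, and its vertex is joined to the second terminal by $\nabla_Hw\in\cM$. Since the graph of $B$ is connected, every bridge of the attached diagram now lies on a cycle. So all terms are diagonals of bridgeless diagrams with both terminals at the vertex labeled $i$, and (a) proves the claim.

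By linearity, it remains to treat a field $D$ whose only nonzero block is the value of one diagram. We use induction on the number of bridges. If there are none, apply the claim with $H$ the identity in that block. Otherwise, cut at the bridge nearest the first terminal. This writes $D=BMD'$, where $B$ is bridgeless, $M$ is deterministic and $D'$ has fewer bridges. By induction $\T D'\in\cA$, so the Jacobian of $\T(MD')=M\T D'$ has blocks in $\cM$. By \eqref{eq:moment} this vector is finite, so it belongs to $\cA$. Now apply the claim with $H=MD'$.

(c) The Jacobian $\nabla a$ is a field, and \eqref{eq:ibp} gives $d^{-1}\E\|\nabla a\|_F^2=-d^{-1}\E[a^\top\T(\nabla a)]+o(1)$. This tends to zero by (b).
\end{proof}

Call a smooth vector function $Z$ \emph{representable} if there is $\widehat Z\in\cA$ with $Z\approx\widehat Z$ and $\nabla Z\approx\nabla\widehat Z$. By Lemma~\ref{lem:calc}(c), if $Z$ is representable and $a\in\cA$ satisfies $a\approx Z$, then $\nabla a\approx\nabla Z$.

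\begin{lem}\label{lem:comp}
Let $Z=(Z^1,\dots,Z^h)$ be representable and sub-Gaussian. Let $\varphi_i(u,\zeta)$ be smooth functions on $\R\times\R^h$. Suppose that they and each of their partial derivatives are bounded by a polynomial in $|\zeta|$, uniformly in $u$, $i$ and $\nu$. Then $\varphi(x,Z)$ is representable.
\end{lem}

\begin{proof}
By the mean value theorem, the chain rule and H\"older's inequality, we may assume that $Z^1,\dots,Z^h\in\cA$. For each $j$ we construct $\varphi^{j}$, polynomial in $\zeta$, with coefficients whose derivatives in $u$ of each order are uniformly bounded, such that
\begin{equation}\label{eq:approx}
\big\|(\partial^\beta\varphi^{j}-\partial^\beta\varphi)(x,Z)\big\|_j\le1/j\qquad(|\beta|\le j).
\end{equation}
First multiply $\varphi$ by a smooth cutoff in $\zeta$ at radius $R$. This changes the relevant derivatives by at most $C(1+|\zeta|)^C/R$. The Fourier transform in $\zeta$ of the result, and its derivatives in $u$, decay rapidly and uniformly. Restricting the inversion integral to $|\theta|\le R'$ thus causes a uniformly small error when $R'$ is large. Finally, replace $e^{\im\theta\cdot\zeta}$ by its Taylor polynomial of degree $N$. Since $Z$ is sub-Gaussian, the resulting error in \eqref{eq:approx} is at most $(C\sqrt N)^{N+1}/(N-j)!$, with $C$ independent of $N$. This tends to zero as $N\to\infty$.

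For each fixed $j$, the vectors $\partial^\beta\varphi^j(x,Z)$ have low order. This fact and \eqref{eq:approx} amount to countably many asymptotic conditions. By a diagonal argument we can let $j=j_\nu\to\infty$ so slowly that, for every fixed $\beta$, the vector $a_\beta=\partial^\beta\varphi^{j_\nu}(x,Z)$ has low order and $a_\beta\approx\partial^\beta\varphi(x,Z)$. In particular each $a_\beta$ is finite.

By the chain rule, $\nabla a_\beta$ is a sum of $h+1$ terms of the form $\Diag(a_{\beta'})\nabla x$ or $\Diag(a_{\beta'})\nabla Z^l$. Thus $\cA\cup\{a_\beta\}_\beta$ is regular and $a_0\in\cA$. The same formula gives $\nabla a_0\approx\nabla[\varphi(x,Z)]$.
\end{proof}

\subsection{The Sampler Does Not Move the Marginals}

The score is finite, so \eqref{eq:growth} gives $\|x\|_2<\infty$.

\begin{prop}\label{prop}
Start the chain \eqref{eq:gibbs} at $x^0=x\sim q$. Fix $t$ and $\theta\in\R^k$. For any sequence of query distributions $\lambda$ and deterministic vectors $b$ with $|b|\le C\sqrt d$,
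\begin{equation}\label{eq:stat}
\sum_S\lambda(S)\big|\E e^{\im\theta\cdot x^t_S}-\E e^{\im\theta\cdot x_S}\big|\to0,\qquad
\frac1d\big(\E|x^t-b|^2-\E|x-b|^2\big)\to0 .
\end{equation}
\end{prop}

\begin{proof}
At stage $t$, the vector $z$ contains $x$ and the Gaussian blocks used in the first $t$ sweeps. We construct bounded fields $H$ and $D$ such that $X=x+\T H$ satisfies
\begin{equation}\label{eq:ind}
\|X-x^t\|_2=0,\qquad\nabla X\text{ is bounded},\qquad\nabla_DX\approx I,\qquad\T D\approx JX-U'(X).
\end{equation}
Thus $X$ is a low-order copy of $x^t$, and $D$ acts as differentiation with respect to $X$. At $t=0$, take $H=0$ and $D=\nabla x$. Assume \eqref{eq:ind}, and add the blocks $g=g^t$ and $\omega=\omega^t$. Extend $H$ and $D$ by zero, and introduce the constant fields $\Gamma=\nabla g$ and $\Omega=\nabla\omega$.

\paragraph{Step 1: the auxiliary variable.}
Put
\[
Y=JX+J^{1/2}g,\qquad\sigma=Y-U'(X),\qquad\widetilde D=D-J^{1/2}\Gamma,\qquad F=J^{-1/2}\Gamma .
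\]
By \eqref{eq:rules} and \eqref{eq:ind},
\begin{equation}\label{eq:frames}
\begin{aligned}
\nabla_{\widetilde D}X&\approx I,&\qquad\nabla_{\widetilde D}Y&\approx0,&\qquad\T\widetilde D&\approx\sigma,\\
\nabla_FX&=0,&\nabla_FY&=I,&\T F&=X-J^{-1}Y .
\end{aligned}
\end{equation}
Let $a=\T H$. Each of the vectors $a$, $Ja=\T(JH)$, $\nabla V(x)$, $J^{1/2}g$ and $\omega$ is $\T$ of a bounded field and has a bounded Jacobian. By Lemma~\ref{lem:calc}(b), they lie in $\cA$ and are sub-Gaussian. Moreover,
\[
\sigma=-\nabla V(x)+Ja+J^{1/2}g-\big(U'(x+a)-U'(x)\big).
\]
The last term is representable by Lemma~\ref{lem:comp}, and its entries are at most $L|a_i|$ in absolute value. So $\sigma$ is representable and sub-Gaussian.

Since $X=x+a$ and $Y=U'(x+a)+\sigma$, Lemma~\ref{lem:comp} with $Z=(a,\sigma,\omega)$ shows that \emph{every tame function of $(X,Y,\omega)$ is representable}. Tame functions are evaluated at this point below. For tame $c$, equations \eqref{eq:rules} and \eqref{eq:frames} and the chain rule give
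\begin{equation}\label{eq:local}
\T\big(\Diag(\widehat c\,)\widetilde D\big)\approx(\partial_u+\sigma)c,\qquad
\T\big(\Diag(\widehat c\,)\Omega\big)\approx(\partial_\omega-\omega)c .
\end{equation}

\paragraph{Step 2: the new state.}
Define
\[
G=\Diag(\widehat\tau)\widetilde D-\Diag(\widehat{\rho\psi_y})\,\Omega,\qquad H'=H+G,\qquad X'=x+\T H'=X+\T G .
\]
The fields $G$ and $H'$ are bounded. By \eqref{eq:local} and Lemma~\ref{lem:oned},
\[
\T G\approx(\bar u-X)-(\bar u-\psi)=\psi-X,
\]
so $X'\approx\psi(Y,\omega)$. Since $\psi$ is Lipschitz in $y$ and $\|Y-y^t\|_2\le L\|X-x^t\|_2=0$, we obtain $\|X'-x^{t+1}\|_2=0$. The vector $\psi-X$ is representable and $\T G\in\cA$, so their Jacobians also agree. That is,
\[
\nabla X'\approx\Diag(\psi_y)\nabla Y+\Diag(\psi_\omega)\Omega .
\]
Hence $\nabla X'$ is bounded, and
\begin{equation}\label{eq:der}
\nabla_{\widetilde D}X'\approx0,\qquad\nabla_\Omega X'\approx\Diag(\psi_\omega),\qquad\nabla_FX'\approx\Diag(\psi_y),\qquad\nabla_GX'\approx-\Diag(\psi_y).
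\end{equation}

\paragraph{Step 3: the new derivative.}
Define the bounded field
\[
D'=\Diag(\widehat\rho\,)\,\Omega+J(F+G).
\]
By \eqref{eq:der} we have $\nabla_{F+G}X'\approx0$, and therefore $\nabla_{D'}X'\approx I$. The identity $\T(J(F+G))=JX'-Y$ holds exactly. With \eqref{eq:local} and \eqref{eq:rho}, it gives
\[
\T D'\approx Y-U'(\psi)+JX'-Y\approx JX'-U'(X').
\]
This establishes \eqref{eq:ind} at stage $t+1$. By the first relation in \eqref{eq:ind} and $\|x\|_2<\infty$, it remains to prove \eqref{eq:stat} with $(X',X)$ in place of $(x^t,x)$.

\paragraph{Step 4: characteristic functions.}
Let $f_j(u)=e^{\im\theta_ju}$, whose real and imaginary parts are tame, and write $S=(i_1,\dots,i_k)$. Given $Y$, the entries of $\psi(Y,\omega)$ are independent with laws $\mu_i^{Y_i}$. So $\E\prod_jf_j(X')_{i_j}$ equals $\E\prod_j\bar f_j(Y)_{i_j}$, up to an error whose absolute value has $\lambda$-average $o(1)$. All errors in this step are meant in that sense. They are controlled by H\"older's inequality, because each $i_j$ takes any given value with probability at most $\Lambda/d$.

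In $\E\prod_jf_j(X)_{i_j}$, replace the factors $f_j(X)$ by $\bar f_j(Y)$ one at a time. By \eqref{eq:local},
\[
f_j(X)-\bar f_j(Y)\approx\T\big(\Diag(\widehat c_{f_j})\widetilde D\big).
\]
For $h\ne j$, let $w^h$ be the representative of the current $h$th factor, which is $f_h(X)$ or $\bar f_h(Y)$. By \eqref{eq:ibp}, the $j$th replacement changes the expectation, up to a negligible error, by
\[
\sum_{h\ne j}\E\Big[(\widehat c_{f_j})_{i_j}\,(\nabla_{\widetilde D}w^h)_{i_hi_j}\prod_{h'\ne h,j}w^{h'}_{i_{h'}}\Big].
\]
By \eqref{eq:frames}, $\nabla_{\widetilde D}w^h$ is a diagonal matrix plus a matrix $N\approx0$. Since $i_h\ne i_j$, only $N$ contributes, and
\[
\sum_S\lambda(S)\,\E|N_{i_hi_j}|^2\le\frac\Lambda d\,\E\|N\|_F^2\to0 .
\]
The other factors are finite, so each replacement is negligible.

\paragraph{Step 5: second moments.}
The vector $X+X'-2b$ has low order and $X'-X=\T G$. By \eqref{eq:ibp}, \eqref{eq:frames} and \eqref{eq:der},
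\[
\frac1d\E\big[|X'-b|^2-|X-b|^2\big]=-\frac1d\E\tr\nabla_G(X+X')+o(1)=\frac1d\sum_i\E\big[\tau(\psi,Y)-\tau(X,Y)\big]_i+o(1).
\]
The conditional mean of $\tau(\psi,Y)$ given $Y$ is $\bar\tau(Y)$. Also $\tau(X,Y)-\bar\tau(Y)\approx\T(\Diag(\widehat c_\tau)\widetilde D)$, whose entries have negligible mean by \eqref{eq:ibp}. The right side therefore tends to zero.
\end{proof}

\subsection{Completing the Proof}

We have $W_2^2(q,p)\le Cd$. Lemma~\ref{lem:mix} gives a coupling of $x^t$ with $\tilde x\sim p$ such that $d^{-1}\E|x^t-\tilde x|^2\le Ce^{-t/C}$, with $C$ independent of $t$. Letting $\nu\to\infty$ and then $t\to\infty$ shows that \eqref{eq:stat} holds with $\tilde x$ in place of $x^t$.

Take $b=\E_px$, and translate both measures by $-b$. The coordinates under $p$ now have uniformly bounded fourth moments, by \eqref{eq:lsi}. Fourier inversion and dominated convergence give
\begin{equation}\label{eq:weak}
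\sum_S\lambda(S)\big|\E_qf(x_S)-\E_pf(x_S)\big|\to0
\end{equation}
for $f\in C_c^\infty(\R^k)$, and hence for all continuous $f$ with compact support. Apply this with $k=1$, the uniform $\lambda$, and $f(u)=u^2$ cut off smoothly between $R$ and $2R$. Subtracting from the second moments gives
\[
\limsup_{\nu\to\infty}\frac1d\sum_i\E_q\big[x_i^2\mathbf 1\{|x_i|>2R\}\big]\le C/R^2,
\]
and the same bound holds for $p$.

Return to general $k$ and $\lambda$. Let $\Theta(u)=\chi(u)u$, where $\chi:\R^k\to[0,1]$ is smooth, has compact support and equals $1$ on $[-2R,2R]^k$. Pushing $q_S$ and $p_S$ forward by $\Theta$ moves them by at most $C/R^2+o(1)$ in $\lambda$-averaged $W_2^2$. The images lie in a fixed ball, where $W_2^2\le C_RW_1$. Their $W_1$ distance is the supremum of $\E_qf(\Theta(x_S))-\E_pf(\Theta(x_S))$ over $1$-Lipschitz $f$ with $f(0)=0$. The functions $f\circ\Theta$ have a common compact support and are precompact in the uniform norm. By \eqref{eq:weak}, the average of this distance tends to zero.

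Letting $R\to\infty$ gives $\sum_S\lambda(S)W_2^2(q_S,p_S)\to0$. The sequence $\lambda$ was arbitrary, so $\err(q,p)\to0$. This proves the first statement. Since $\Delta_m$ is nondecreasing in $m$, we may take $m\ge2$.

\paragraph{Zero Discrepancy}
Now fix $d$, and suppose that $\DD_m(q\,\|\,p)=0$ and $\E_q|x|^2<\infty$. For $S\ni i$ of size $m+1$, the map $f\mapsto\E_q[\T_if(x_S)]$ is a tempered distribution whose convolution with a Gaussian vanishes. It is therefore zero. If $q$ has all moments, a cutoff argument gives $\Delta_m=0$, and the first statement applies.

To see that $q$ has all moments, fix $r$ and set $W(x)=\sum_j\big((1+x_j^2)^{-r}+R^{-1}\big)^{-1}$. Then $W$ is bounded and $|\nabla W|\le rW$. The function $s_iW$ is a sum of functions of at most two coordinates which, together with their gradients, grow at most linearly. Stein's identity extends to it by dominated convergence. Summing over $i$ gives
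\[
\E_q\big[|s|^2W\big]=\E_q\big[W\tr\nabla^2V-s\cdot\nabla W\big]\le Ld\,\E_qW+r\,\E_q\big[|s|W\big].
\]
With \eqref{eq:growth}, this yields $\E_q[|x|^2W]\le C'\E_qW$, where $C'$ depends on $d$ and $r$ but not on $R$. Hence $\E_qW\le2\E_q[W\mathbf 1\{|x|^2\le2C'\}]$, which is bounded as $R\to\infty$. By monotone convergence, $\E_q|x|^{2r}<\infty$. \qed

\section{Proof of Theorem~\ref{thm:alg}}

We use the joint entropy method of \citet{banerjee2025} to make the discrepancy small, and then apply Theorem~\ref{thm:main}. Constants may now depend on $m$ and $\varepsilon$.

\paragraph{Part (a)}
By \eqref{eq:growth}, $w(x)\le Ce^{-|x|^2/(Cd)}$, so $w(x)(1+|x|)^j\le C_jd^{j/2}$. Also $|s(x)|\le C(|x|+\sqrt d)$ and $\nabla w=\delta ws$. Write an iteration as the map $\mathrm{Id}+\eta B$ on $\R^{nd}$. These bounds give
\[
|B_i^\ell|\le C\sqrt d,\qquad\big|\partial B_i^\ell/\partial x_j^{\ell'}\big|\le Cd\,\big(\mathbf 1\{\ell=\ell'\}+1/n\big).
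\]
Hence $\|\nabla B\|_\op\le Cd^2$ and $\|\nabla B\|_F^2\le Cnd^5$. For $C_0$ large we have $\eta\|\nabla B\|_\op\le1/2$. The map is then a diffeomorphism, and $\log\det(I+\eta\nabla B)\ge\eta\tr\nabla B-\eta^2\|\nabla B\|_F^2$.

Using $\nabla w=\delta ws$ and the reproducing property,
\[
\sum_{\ell,i}\Big[(1-\delta)s_i(x^\ell)B_i^\ell+\frac{\partial B_i^\ell}{\partial x_i^\ell}\Big]
=\sum_{\ell,i}w(x^\ell)\,(\T_i\phi_{i,S_i})(x^\ell)+O(d^2)
=n\sum_i\|\phi_{i,S_i}\|_\cH^2+O(d^2).
\]
The error comes from the dependence of $\phi_{i,S_i}$ on particle $\ell$ itself. It consists of $nd$ terms of size $O(d/n)$.

Let $\pi\propto p^{1-\delta}$. Let $\mathcal E_t$ be the KL divergence from the joint law of the particles at iteration $t$, given the subsets, to $\pi^{\otimes n}$, averaged over the subsets. By \eqref{eq:growth}, $\mathcal E_0\le Cnd$. The change of variables formula and Taylor's formula for $V$ give
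\begin{equation}\label{eq:descent}
\mathcal E_{t+1}\le\mathcal E_t-\eta n\,\E\sum_i\|\phi_{i,S_i}\|_\cH^2+Cd^5(\eta+\eta^2n).
\end{equation}
Over $T=n$ iterations, the last terms sum to at most $Cd^5n^{2/3}$, which is at most $Cn$ when $n\ge d^{15}$. Hence $\mathcal E_t\le Cnd$ throughout.

By \eqref{eq:growth} we have $\E_\pi e^{|x|^2/C}\le e^{Cd}$. The entropy inequality then bounds the expectation of $n^{-1}\sum_\ell|x^\ell|^2$ by $Cd$. The subsets are independent of the current particles, and each possible value of $S_i$ has probability at least $d^{-m}$. Summing \eqref{eq:descent} therefore gives $\E\max_{i,S}\|\phi_{i,S}\|_\cH^2\le Cd^{m+1}n^{-1/3}$ at the output iteration. By Markov's inequality, with probability at least $1-\varepsilon$,
\[
\frac1n\sum_\ell|x^\ell|^2\le Cd,\qquad\max_{i,S}\|\phi_{i,S}\|_\cH\le Cd^{m+1}n^{-1/6}.
\]
On this event, Jensen's inequality and \eqref{eq:growth} give $n^{-1}\sum_\ell w(x^\ell)\ge1/C$.

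Let $f$ be a test function in $\Delta_m$, and let $S$ be a set of size $m+1$ containing $i$ and the coordinates of $f$. Let $f_1$ be $f$ times a smooth cutoff in $x_S$ at radius $R\ge1$. Let $f_2$ be the convolution of $f_1$ with $N(0,h^2I_{m+1})$, where $h\le1$. Then
\[
w\,|\T_i(f-f_1)|\le Cd^{m+2}/R,\qquad w\,|\T_i(f_1-f_2)|\le C\sqrt d\,hR^m,\qquad\|f_2\|_\cH\le CR^{2m+1}h^{-2m-4}.
\]
The last bound follows from the Fourier formula for the RKHS norm and $\|f_1\|_{L^1}\le CR^{2m+1}$. Since $n^{-1}\sum_\ell w(x^\ell)\T_if_2(x^\ell)=\langle\phi_{i,S},f_2\rangle_\cH$, we obtain
\[
\Delta_m(\hat q\,\|\,p)\le C\Big(d^{m+2}/R+\sqrt d\,hR^m+R^{2m+1}h^{-2m-4}d^{m+1}n^{-1/6}\Big).
\]
Choose $R$, then $1/h$, then the lower bound on $n$ to be sufficiently large powers of $2d$. The right side is then at most $(2d)^{-m}$, and Theorem~\ref{thm:main} applies.

\paragraph{Part (b)}
Here $d$ is fixed and $w=1$. The velocities are at most $C_d(1+\max_\ell|x^\ell|)$. For fixed $t_0$, the particles therefore stay in a cube independent of $n$. On this cube the bounds on $B$ and $\nabla B$ hold with constants depending on $d$ and $t_0$, and each step is injective for large $n$. Thus \eqref{eq:descent} holds with $\pi=p$, and its error terms have a sum that is bounded in $n$. For large $n$ it follows that
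\[
\E\big[\E_{\hat q}|x|^2\big]\le Cd,\qquad\E\big[\DD_m(\hat q\,\|\,p)^2\big]\le Cd/t_0,
\]
with $C$ independent of $t_0$.

For each $M$, the set $\{q:\E_q|x|^2\le M\}$ is compact in $W_1$, and both $\DD_m$ and $\err_1$ are continuous on it. By Theorem~\ref{thm:main}, $\err_1\le\sqrt\varepsilon$ wherever $\DD_m=0$. So for each $\varepsilon'>0$, we have $\err_1\le\sqrt\varepsilon+\varepsilon'$ on this set whenever $\DD_m$ is small enough. The event $\E_{\hat q}|x|^2>M$ contributes at most $C_d/\sqrt M$ to $\E[\err_1]$. Let $n\to\infty$, then $t_0\to\infty$, and finally $\varepsilon'\to0$ and $M\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:counter}}

We alter the standard Gaussian $\gamma$ near a set of negligible mass, and place $q$ on that set.

Take the dual of a binary linear code meeting the Gilbert--Varshamov bound. For small $c>0$ and large $d$, this gives a set $\mathcal C\subset\{\pm1\}^d$ with $|\mathcal C|\le e^{d/200}$ whose uniform element $\epsilon$ has $(\lfloor cd\rfloor+1)$-wise independent uniform signs. Let $K$ be the union of $\{|x|\ge2\sqrt d\}$ and the closed orthants with sign pattern in $\mathcal C$.

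For $g\sim\gamma$, the distance to a fixed orthant is $1$-Lipschitz and has second moment $d/2$. Its mean is therefore at least $0.7\sqrt d$ for large $d$. Gaussian concentration gives
\begin{equation}\label{eq:far}
\Pr\big[\dist(g,K)<\sqrt d/2\big]\le e^{d/200}e^{-d/50}+e^{-d/8}\to0 .
\end{equation}

By \citet{lasry1986}, for each $t>0$, a bounded $M$-Lipschitz function on $\R^d$ is uniformly within $tM^2/2$ of an $M$-Lipschitz function with $(2/t)$-Lipschitz gradient. Apply this to $\min(1,2\dist(\cdot,K)/\sqrt d)$ with $t=d/16$, so that the error is at most $1/8$. Compose the result with a fixed smooth step equal to $1$ below $3/8$ and to $0$ above $5/8$. Then convolve with a smooth probability density supported in the unit ball. For large $d$, we obtain a smooth $\chi:\R^d\to[0,1]$ that equals $1$ near $K$, vanishes where $\dist(\cdot,K)\ge\sqrt d/2$, and satisfies $|\nabla\chi|\le C/\sqrt d$ and $\|\nabla^2\chi\|_\op\le C/d$.

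Put $V(x)=(1+a\chi(x))|x|^2/2$. Since $\chi$ is constant outside the ball of radius $2\sqrt d$, the Hessian of $\chi(x)|x|^2$ is bounded by an absolute constant. A small absolute constant $a>0$ thus gives $\frac12I\preceq\nabla^2V\preceq\frac32I$. By \eqref{eq:far}, $p\le(1+o(1))\gamma$ pointwise. Hence $\KL(p\,\|\,\gamma)\to0$, and $W_2(p,\gamma)\to0$ by Talagrand's inequality.

Let $q$ be the law of $(1+a)^{-1/2}(\epsilon_i|g_i|)_{i\le d}$, with $\epsilon$ and $g$ independent. It is supported on $K$, where $s(x)=-(1+a)x$. Any $\lfloor cd\rfloor+1$ of its coordinates are independent Gaussians with variance $1/(1+a)$. Gaussian integration by parts gives $\Delta_m(q\,\|\,p)=0$ for $m\le cd$. On the other hand, $W_2(q_i,p_i)\to1-(1+a)^{-1/2}>0$ uniformly in $i$. Decreasing $c$ if necessary completes the proof. \qed

\end{document}
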